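# WHEN LATER DECISIONS ALSO STOP EARLY: A SHARP WIDTH THRESHOLD FOR SELF-CERTIFIED STATIONARY STOPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Remaining-gain stopping ends a recurrent computation once an upper bound on the improvement available from deeper prefixes falls to a tolerance $\varepsilon$. The RARE² certificate measures this improvement with a frozen reference utility, although later decisions of the deployed policy also stop early. We determine how narrow the bound can be made when it must refer to the deployed rule's *own* action values. The setting is a known finite MDP with discount $\gamma$ and a stationary, possibly randomized stopping rule. At every state, the bound may exceed the true gain by at most a width $w\in(0,\varepsilon)$.

For $w\ge\gamma\varepsilon$, we compute such a rule in polynomial time, and its return is within $\varepsilon$ of the best stopping rule. For every fixed $w<\gamma\varepsilon$, the problem is PPAD-complete, even with two prefixes and deterministic transitions. Two further limits need no complexity assumption. With bounded rewards, lookahead independent of the size of the MDP always suffices exactly when $w>2\gamma\varepsilon/(1+\gamma)$. Deterministic rules, the kind RARE² uses, can fail to exist whenever $w<\gamma\varepsilon/(1-\gamma+\gamma^2)$.

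## 1 INTRODUCTION

A recurrent policy can act after any of $K$ refinement steps, and it faces this choice at every decision of an episode. RARE² (Anonymous, 2026) makes the choice by bounding the improvement that deeper prefixes could still provide. Its Proposition 4 shows that a valid bound of width $w$ has two benefits: the rule forgoes at most $\varepsilon$, and it never continues once the remaining gain is at most $\varepsilon-w$. Its Proposition 6 accounts for the effect of stopping on the state distribution. Stopping also changes the action values, yet both propositions keep the reference utility fixed. Can the certificate describe the policy that is actually deployed?

A frozen reference need not do so, even with a perfect certificate head. Suppose that at state $x$, prefix 1 ends the episode and prefix 2 moves to $y$, both with reward zero. At $y$, both prefixes end the episode, but prefix 1 earns $R>0$ and prefix 2 earns nothing. Every remaining gain is zero under the values of the full-depth policy, so the rule stops immediately at both states. Under the values of that rule, one more step of thought at $x$ is worth $\gamma R$.

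We therefore measure the remaining gain by

$$G_k^\pi(x)=\max_{j\ge k}Q^\pi(x,a_j(x))-Q^\pi(x,a_k(x)), \tag{1}$$

where $a_k(x)$ is the action of prefix $k$ and $\pi$ is the stopping rule being certified. We call $\pi$ *self-certified* if it has both benefits above with respect to Equation (1). Writing $\lambda=\varepsilon-w$, such a rule never forgoes more than $\varepsilon$ and never thinks further for a gain of $\lambda$ or less. A narrower certificate brings the ratio $\varepsilon/\lambda$ closer to one.

For stationary randomized rules in finite MDPs, we prove that the smallest ratio attainable in polynomial time is exactly $1/(1-\gamma)$, unless every PPAD problem is solvable in polynomial time. The algorithm permanently fixes exits that are forced and randomizes the others. The lower bound builds a circuit from chains along which small forced losses accumulate. We also identify the exact threshold for bounded lookahead, which is strictly larger, so the algorithm succeeds in a range where no finite-horizon approximation can. Finally, an explicit MDP shows that deterministic rules need a ratio at least quadratic in the horizon. Table 1 collects these results.

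**Table 1.** Worst-case requirements on $\varepsilon/\lambda$ for stationary self-certification at every state. The last column uses the discount of the MinAtar experiments of Anonymous (2026).

| Goal | Condition on $\varepsilon/\lambda$ | Status | $\gamma=0.99$ |
|---|---|---|---|
| Randomized rule, polynomial time | $\ge 1/(1-\gamma)$ | Sufficient; PPAD-complete otherwise | $\ge100$ |
| Randomized rule, bounded lookahead | $>(1+\gamma)/(1-\gamma)$ | Necessary and sufficient | $>199$ |
| Deterministic rule, any computation | $\ge 1+\gamma/(1-\gamma)^2$ | Necessary | $\ge9901$ |

## 2 RELATED WORK

Valuing a computation by its effect on the decision is the principle of rational metareasoning (Russell & Wefald, 1991). Accepting the first adequate option is satisficing (Simon, 1955). Calibrated early exit gives statistical guarantees relative to a full-compute model (Schuster et al., 2021), and Anonymous (2026) applies calibration to remaining decision value. The remaining gain, the exit rule and the width parameter used here all come from that paper.

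Performative prediction studies models that change their own data (Perdomo et al., 2020). Calibration under such feedback has been analyzed using sensitivity assumptions (Li et al., 2025; Mahrous & Di Pietro, 2026) and controlled likelihood ratios (Prinster et al., 2026). Our feedback acts through the action values, and the obstacles remain when the MDP is known exactly.

Value iteration converges for nonexpansive backups (Littman & Szepesvári, 1996) and can misbehave for others (Asadi & Littman, 2017). Perkins & Precup (2002) obtain convergence from sufficiently smooth action selection, and our lookahead upper bound uses this idea. Tang et al. (2020) define near-greedy action sets through their own values and observe that cycles can prevent existence. The accumulation of small concessions is familiar from procrastination (Akerlof, 1991; Kleinberg & Oren, 2014), and stationary equilibria of present-biased agents can require randomization (Jaśkiewicz & Nowak, 2021). We quantify these effects for remaining-gain certificates.

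The closest complexity results concern stationary equilibria of stochastic games. These are PPAD-hard for turn-based games (Daskalakis et al., 2023; Jin et al., 2023), at an explicit small accuracy (Hansen & Nie, 2025), and with a single controller (Farina et al., 2026). Those reductions use players with different rewards. Ours has one agent and one reward function, and it meets an algorithm at every discount. We reduce from Pure-Circuit (Deligkas et al., 2022), which has given tight thresholds for two-action polymatrix games and for generalized circuits (Kanellopoulos & Melissourgos, 2026). The pattern of fixing forced choices and mixing the rest also appears in the polymatrix algorithm of Deligkas et al. (2022). The additional difficulty in an MDP is that fixing one choice changes values at arbitrarily distant states.

## 3 SELF-CERTIFIED STOPPING

### 3.1 PREFIXES AND THEIR VALUES

Throughout, $0<\gamma<1$, $0<w<\varepsilon$ and $\lambda=\varepsilon-w$. The state set $\mathcal X$ is finite. Executing prefix $k\in\{1,\dots,K\}$ at $x$ earns $r_k(x)$ and draws the next state from $P_k(\cdot\mid x)$. For $V\in\mathbb R^{\mathcal X}$, put

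$$Q_k[V](x)=r_k(x)+\gamma\sum_yP_k(y\mid x)V(y).$$

A *rule* $\pi$ assigns to each state a distribution over depths, sampled afresh at every visit. Its value is $V^\pi$, and $Q^\pi=Q[V^\pi]$. We write $V^\star$ for the optimal value over all rules. In complexity statements, the MDP is listed explicitly with rational entries.

### 3.2 ADMISSIBLE EXITS

For $Q\in\mathbb R^K$, let $G_k=\max_{j\ge k}Q_j-Q_k$. Depth $k$ is *admissible* for $Q$, with parameters $(\varepsilon,\lambda)$, if

$$G_k\le\varepsilon\qquad\text{and}\qquad G_i>\lambda\ \text{ for all } i<k. \tag{2}$$

A rule $\pi$ is *certified at $x$* if every depth it uses there is admissible for $Q^\pi(x)$. It is *self-certified* if it is certified at every state.

This is exactly the setting of Proposition 4 of Anonymous (2026), with $Q^\pi$ as the reference. Suppose a head reports bounds $G_k\le U_k\le G_k+w$, and the policy exits at the first $k$ with $U_k\le\varepsilon$, or at $K$ if there is none. That exit satisfies Equation (2). Conversely, any admissible $k$ is the exit produced by $U_k=G_k$ and $U_i=G_i+w$ for $i\ne k$. Our lower bounds therefore apply to every head of width $w$, however it is trained or calibrated. They cover lattice heads by taking row maxima.

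### 3.3 COMMITTING FORCED EXITS

The algorithm maintains a set $C$ of committed states, each with a fixed depth $\kappa(x)$. Let $V_C$ be the fixed point of

$$(T_CV)(x)=\begin{cases}Q_{\kappa(x)}[V](x),&x\in C,\\[2pt] \max_kQ_k[V](x)-\lambda,&x\notin C.\end{cases} \tag{3}$$

This is the Bellman operator of an ordinary MDP in which every uncommitted state pays a charge $\lambda$. Starting from $C=\emptyset$, proceed as follows.

1. Compute $V_C$.
2. If some $x\notin C$ has exactly one admissible depth for $Q[V_C](x)$, commit $x$ to that depth and return to step 1.
3. Otherwise, output the rule that uses $\kappa$ on $C$. At each $x\notin C$, it mixes two admissible depths so that their mean value is $\max_kQ_k[V_C](x)-\lambda$.

The charge is the largest loss that a forced exit can cause. Each commitment therefore raises the values, and the total rise is too small to invalidate an earlier commitment. Step 3 spends every remaining charge exactly, so the computed values become the true values of the rule.

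## 4 GUARANTEES AND LIMITS

Appendix A contains all proofs. The first two theorems locate the computational threshold.

**Theorem 1 (Certification at width $\gamma\varepsilon$).** *Suppose $w\ge\gamma\varepsilon$. For every finite MDP and every $K$, the algorithm of Section 3.3 returns a self-certified rule that uses at most two depths per state. It solves at most $|\mathcal X|+1$ ordinary MDPs and runs in polynomial time. At every state,*

$$V^\pi\ \ge\ V^\star-\frac{\lambda}{1-\gamma}\ \ge\ V^\star-\varepsilon. \tag{4}$$

The comparator in Equation (4) is the best stopping rule, which can beat full depth when the policy overthinks. The first inequality is tight. In a one-state MDP with prefix rewards $(-\lambda,0)$, only depth 1 is ever admissible.

**Theorem 2 (Hardness at every smaller width).** *Fix rational $\gamma,\varepsilon,w$ with $0<w<\gamma\varepsilon$. Every finite MDP has a self-certified rule, and finding one is PPAD-complete. Hardness holds with $K=2$, deterministic transitions, two reward values and an optimal full-depth policy.*

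Thus neither overthinking nor a poor full-depth policy is the source of the difficulty. Conformal certificates are also allowed to fail occasionally. The next result covers this relaxation, with $d^\pi$ denoting the normalized discounted occupancy.

**Corollary 3 (Marginal coverage).** *Fix parameters as in Theorem 2. Given an MDP with uniform initial law, consider finding a rule $\pi$ such that*

$$\Pr_{X\sim d^\pi,\ k\sim\pi(X)}\big(k\text{ is not admissible for }Q^\pi(X)\big)\le\alpha.$$

*There is a constant $\alpha_0>0$ for which this is PPAD-hard at $\alpha=\alpha_0/|\mathcal X|$. Assuming the PCP-for-PPAD conjecture, it is PPAD-hard for some constant $\alpha>0$. Both constants depend on $\gamma,\varepsilon,w$.*

A proof of that conjecture has been announced (OpenAI, 2026). We keep it as a hypothesis and use it only here.

For ordinary discounted planning, distant states have little influence on which actions are nearly optimal. Say that a planner has *lookahead $h$* if its depth distribution at $x$ depends only on the rewards and transitions at states reachable from $x$ in at most $h$ steps.

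**Theorem 4 (Exact lookahead threshold).**

*(a) Suppose $w>2\gamma\varepsilon/(1+\gamma)$. For every $R$, there is a planner with lookahead $h=h(\gamma,\varepsilon,w,R)$ whose rule is self-certified in every finite MDP with $|r_k(x)|\le R$.*

*(b) Suppose $w\le2\gamma\varepsilon/(1+\gamma)$. For every $h$, there are two MDPs that agree at all states within $h$ steps of a state $x$, such that every self-certified rule uses depth 1 at $x$ in the first and depth 2 at $x$ in the second. Both have $K=2$, deterministic transitions and $|r_k|\le\varepsilon/(1-\gamma)$.*

Since $\gamma<2\gamma/(1+\gamma)$, Theorem 1 includes widths at which arbitrarily distant rewards determine the exit. It also uses randomization, which the last result shows to be necessary.

**Theorem 5 (A second horizon factor for deterministic rules).** *Suppose*

$$\frac{\varepsilon}{\lambda}<1+\frac{\gamma}{(1-\gamma)^2},\qquad\text{or equivalently}\qquad w<\frac{\gamma\varepsilon}{1-\gamma+\gamma^2}.$$

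*There is a finite MDP with $K=2$, stochastic transitions and an optimal full-depth policy in which no deterministic stationary rule is self-certified.*

A natural extension of RARE² would alternate between evaluating the deployed rule, refitting the head and recalibrating. Every such iterate is deterministic and stationary. On this MDP, none has a valid bound of width $w$ on its own gains at every state, whatever the amount of data or the damping scheme.

## 5 CONSTRUCTIONS

All three constructions have $K=2$ and use nonnegative costs in place of rewards. Adding a constant to every reward changes no gain. Write $\ell=-V^\pi\ge0$ for the *loss* and $\Gamma=Q_2^\pi-Q_1^\pi$ for the *gap*. Equation (2) becomes

$$\text{depth 1 is admissible}\iff\Gamma\le\varepsilon,\qquad\text{depth 2 is admissible}\iff\Gamma>\lambda. \tag{5}$$

Let $\mathbf 0$ be an absorbing state of zero cost. A *fork* $\langle c;u,v\rangle$ is a state at which prefix 1 costs $c$ and moves to $u$, while prefix 2 is free and moves to $v$. Its gap is

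$$\Gamma=c+\gamma\ell(u)-\gamma\ell(v). \tag{6}$$

### 5.1 A CIRCUIT MADE OF COMPARATORS

The condition $w<\gamma\varepsilon$ is equivalent to $\varepsilon<\lambda/(1-\gamma)$. Choose a rational $c$ strictly between these two numbers. A cost $c$ is then too large to accept on its own, but it must be accepted when the alternative is to pay it one step later. Choose a rational $\delta>0$ and an integer $n\ge1$ with

$$c-\delta>\varepsilon,\qquad(1-\gamma)c+\delta\le\lambda,\qquad\frac{\gamma^nc}{1-\gamma}\le\delta. \tag{7}$$

Let $\mathbf 1$ be a state at which both prefixes cost $c$ and move to $\mathbf 0$. For states $u,v$, the *comparator* consists of $n$ new forks $z_i=\langle c;u,z_{i-1}\rangle$, where $z_0=v$. We write $\mathsf C(u,v)$ for its output $z_n$. With $\neg u=\mathsf C(u,\mathbf 1)$, define

$$\mathrm{NOR}(u,v)=\mathsf C\big(u,\mathsf C(\mathbf 0,\neg v)\big),\qquad \mathrm{PURIFY}(u)=\big(\mathsf C(\bar u,u),\ \neg\mathsf C(u,\bar u)\big). \tag{8}$$

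Here $\bar u$ is a single copy of $\neg u$, shared by the two outputs. These gadgets give Theorem 2 and Corollary 3.

### 5.2 A SIGNAL THAT DISCOUNTING DOES NOT ERASE

Set $D_0=\varepsilon/(1-\gamma)$ and $D_{i+1}=\lambda+\gamma D_i$. Two states $x_0,y_0$ move to $\mathbf 0$ under both prefixes. Their respective costs are $D_0,0$ in the first MDP and $0,D_0$ in the second. For $0\le i\le h$, add

$$x_{i+1}=\langle D_{i+1};y_i,x_i\rangle,\qquad y_{i+1}=\langle D_{i+1};x_i,y_i\rangle. \tag{9}$$

At each level, one forced early exit replenishes the difference between the two losses. This gives Theorem 4(b).

### 5.3 A CYCLE WITH NO DETERMINISTIC SOLUTION

Under the hypothesis of Theorem 5, choose $\mu\in(0,\lambda)$ close enough to $\lambda$ that

$$D=\frac{\mu}{(1-\gamma)^2},\qquad E=\mu+\gamma D$$

satisfy $E>\varepsilon$. Note that $D-E=\gamma(1-\gamma)D>0$. Starting from $c_0=0$, define

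$$c_i=\min\{c_{i-1}+\mu,\ \gamma c_{i-1}+(1-\gamma)D\},\qquad t_i=\frac{(E-c_i)_+}{D},\qquad\omega_i=\frac{1-\gamma}{1-t_i}. \tag{10}$$

The sequence $c_i$ increases from $c_1=\mu$ to the limit $D$. Hence $0\le t_i\le\gamma$ and $0<\omega_i\le1$ for $i\ge1$. Let $j$ be the first index with $c_j\ge E$, and choose $N\ge j$ large enough that

$$E-\gamma(D-c_N)>\varepsilon,\qquad\frac{\gamma^{N-j+1}D}{1-\gamma}\le\lambda-\mu. \tag{11}$$

The states are $z_0=\mathbf 0,z_1,\dots,z_N$. At $z_i$ with $i\ge1$, prefix 2 is free and moves to $z_{i-1}$. Prefix 1 costs $\omega_ic_i$, moves to $z_N$ with probability $p_i=\omega_it_i/\gamma\le1$, and otherwise stays at $z_i$.

A deterministic rule that accepts a small cost on a self-loop must accept it at every visit, which supplies one horizon factor. Accumulation along the chain supplies the other. The transitions to $z_N$ make the first early exit unacceptable once the losses it triggers have built up.

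## 6 LIMITATIONS AND CONCLUSION

These are worst-case results for known finite MDPs, and they leave the fixed-reference guarantees of RARE² intact. Theorem 1 produces a table of exit probabilities, which a cheap neural head may be unable to represent. The constant failure probability in Corollary 3 is small, and we do not claim hardness at $\alpha=0.05$. Stationarity matters: over a finite horizon, a time-dependent rule can be certified by backward induction. Theorem 5 has no matching upper bound. For $\gamma\ge1/2$, we do not know whether any $w<\varepsilon$ always permits a deterministic rule.

Within this setting, the frozen reference can be replaced by the deployed rule's own action values. Width $\gamma\varepsilon$ is attainable in polynomial time, attaining it requires randomization, and every fixed improvement on it is PPAD-hard.

## A PROOFS

All norms are supremum norms, and inequalities between vectors are coordinatewise. We use two standard facts about a monotone $\gamma$-contraction $T$ with fixed point $V_T$. First, $TV\ge V$ implies $V_T\ge V$, and likewise with both inequalities reversed. Second,

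$$\|V_T-V\|\le\frac{\|TV-V\|}{1-\gamma}. \tag{12}$$

Both apply to $T_C$ and to the evaluation operator $(T^\pi V)(x)=\sum_k\pi(k\mid x)Q_k[V](x)$.

### A.1 ADMISSIBLE EXITS AND A CONTINUOUS BACKUP

For $Q\in\mathbb R^K$, write $M=\max_kQ_k$. Define the *shortfalls* $s_k=M-Q_k$, and let $m=\min\{k:s_k\le\lambda\}$.

**Lemma 6.** *Depth $k$ is admissible if and only if $s_k\le\varepsilon$ and $s_i>\lambda$ for all $i<k$. Thus the admissible depths are $m$ and those $i<m$ with $s_i\le\varepsilon$.*

*Proof.* Let $k^\star$ be the first maximizer of $Q$. We have $G_i=s_i$ for $i\le k^\star$, and both vanish at $k^\star$. Each of the two sets of conditions forces $k\le k^\star$, and in that range they coincide. □

In particular, suppose every shortfall moves by at most $\eta<\lambda$. Then a depth that was admissible with parameters $(\varepsilon,\lambda)$ is admissible afterwards with parameters $(\varepsilon+\eta,\lambda-\eta)$.

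**Lemma 7.** *Let $\phi(s)=\lambda\min\{1,(\varepsilon-s)_+/w\}$ and*

$$f(Q)=\max_k\ \min\Big\{Q_k,\ \min_{i<k}\big(M-\phi(s_i)\big)\Big\},$$

*where the inner minimum is omitted for $k=1$. Then $f(Q)$ is a convex combination of the values of at most two admissible depths, and $f$ is $(1+2\lambda/w)$-Lipschitz.*

*Proof.* Consider the terms of the outer maximum. A term with $k<m$ is at most $Q_k<M-\lambda$. A term with $k>m$ is at most $M-\phi(s_m)=M-\lambda$. The term with $k=m$ lies in $[M-\lambda,Q_m]$, so it attains the maximum.

If $m$ is the only admissible depth, then $\phi(s_i)=0$ for every $i<m$, and $f(Q)=Q_m$. Otherwise some admissible $i<m$ satisfies $Q_i<M-\lambda\le f(Q)\le Q_m$. This proves the first claim.

The maps $M$, $s_i$ and $\phi$ have Lipschitz constants at most $1$, $2$ and $\lambda/w$. Maxima and minima preserve a common Lipschitz bound, which proves the second claim. □

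### A.2 CERTIFICATION AT WIDTH $\gamma\varepsilon$

*Proof of Theorem 1.* Every repetition commits a new state, so the algorithm solves at most $|\mathcal X|+1$ MDPs. Each is a linear program whose coefficients come directly from the input and $\lambda$. The running time is therefore polynomial.

*The values increase within a short interval.* Initially $V_\emptyset=V^\star-\lambda/(1-\gamma)$. For every $C$, we have $T_CV^\star\le V^\star$, so $V_C\le V^\star$. Suppose step 2 adds $x$ to $C$, producing $C'$. By Lemma 6, the committed depth has shortfall at most $\lambda$, so

$$(T_{C'}V_C)(x)\ge\max_kQ_k[V_C](x)-\lambda=V_C(x).$$

At all other states, $T_{C'}V_C=V_C$. Hence $V_{C'}\ge V_C$.

Let $\bar V$ be the final value. For every earlier stage $C$,

$$0\le Q_k[\bar V](x)-Q_k[V_C](x)\le\frac{\gamma\lambda}{1-\gamma}\le w.$$

The last inequality is equivalent to $w\ge\gamma\varepsilon$. The maximum over $k$ also rises by an amount in $[0,w]$. Every shortfall therefore changes by at most $w$ between stage $C$ and the end.

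*Commitments stay admissible.* When $x$ was committed, $\kappa(x)$ was its only admissible depth. By Lemma 6, at that stage $s_{\kappa(x)}\le\lambda$ and $s_i>\varepsilon$ for all $i<\kappa(x)$. At the end, $s_{\kappa(x)}\le\lambda+w=\varepsilon$ and $s_i>\varepsilon-w=\lambda$. Thus $\kappa(x)$ is admissible for $Q[\bar V](x)$.

*The remaining charges are realized exactly.* At termination, every uncommitted state has two admissible depths $i<m$, with $s_m\le\lambda<s_i$. Choose $i$ with probability $(\lambda-s_m)/(s_i-s_m)$, and otherwise choose $m$. The expected shortfall is $\lambda$.

The resulting rule satisfies $T^\pi\bar V=\bar V$ at every state, so $V^\pi=\bar V$. All its depths are therefore admissible for $Q^\pi$. Equation (4) follows from $\bar V\ge V_\emptyset$ and $\lambda\le(1-\gamma)\varepsilon$. □

### A.3 HARDNESS AT EVERY SMALLER WIDTH

We use two published results. First, suppose a map from a rational box to itself is given by a circuit of additions, maxima, minima, rational constants and multiplications by rational constants. Finding an exact fixed point is in PPAD (Etessami & Yannakakis, 2010).

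Second, Pure-Circuit is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). An instance is a possibly cyclic circuit in which every node is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ subject to these constraints:

- A NOR gate has two inputs and one output. If both inputs are 0, the output is 1. If either input is 1, the output is 0.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

*Proof of Theorem 2.*

*Existence and membership.* Let $R=\max|r_k(x)|$ and $(FV)(x)=f(Q[V](x))$. By Lemma 7, $F$ is continuous and maps the box $\|V\|\le R/(1-\gamma)$ to itself. It has a fixed point $V$ by Brouwer's theorem. It also has a polynomial-size circuit of the required form, so finding $V$ is in PPAD. At each state, Lemma 7 supplies a mixture of admissible depths with mean value $V(x)$, computable in polynomial time. The resulting rule has $V^\pi=V$ and is self-certified.

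*The reduction.* Replace each gate of a Pure-Circuit instance by its gadget in Equation (8). Identify each circuit node with the corresponding output state of the gadget that produces it. Each gadget adds at most $4n$ states, and $n$ is a constant.

All costs are $0$ or $c$, so every rule has $0\le\ell\le c/(1-\gamma)$, with $\ell(\mathbf 0)=0$ and $\ell(\mathbf 1)=c$. The full-depth policy pays only at $\mathbf 1$, and at most once. Its loss is therefore at most $c$, whereas prefix 1 at a fork costs at least $c$. It is thus greedy for its own values and optimal.

Call a state *low* if $\ell\le\delta$ and *high* if $\ell\ge c$. These cases are disjoint by Equation (7). Decode low as 0, high as 1 and everything else as $\bot$.

*The comparator.* Suppose $\pi$ is certified at the $n$ forks of $\mathsf C(u,v)$. We claim:

- **(C1)** If $\ell(v)\le\ell(u)+\delta$, the output is low. In particular, this holds whenever $v$ is low.
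- **(C2)** If $u$ is low and $v$ is high, the output is high.
- **(C3)** The output has loss at most $c+\gamma\ell(u)$.

For (C1), assume inductively that $\ell(z_{i-1})=\gamma^{i-1}\ell(v)$. By Equation (6), the gap at $z_i$ is at least $c-\gamma\delta>\varepsilon$. Depth 2 is forced, so $\ell(z_i)=\gamma^i\ell(v)$. Equation (7) gives $\ell(z_n)\le\delta$.

For (C2), assume inductively that $\ell(z_{i-1})\ge c$. The gap at $z_i$ is at most $(1-\gamma)c+\gamma\delta\le\lambda$. Depth 1 is forced, so $\ell(z_i)=c+\gamma\ell(u)\ge c$.

For (C3), depth 1 at $z_n$ has loss $c+\gamma\ell(u)$, and depth 2 is admissible only if its loss is smaller.

*The gates.* Suppose $\pi$ is certified at all states added by a gadget. By (C1) and (C2), $\neg u$ is low when $u$ is high, and high when $u$ is low.

For NOR, put $y=\mathsf C(\mathbf 0,\neg v)$. By (C3), $\ell(y)\le c$ for all inputs.

- If $u$ is high, then $\ell(y)\le\ell(u)$, so the output is low by (C1).
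- If $v$ is high, then $\neg v$ is low. Two applications of (C1) show that $y$ and the output are low.
- If both inputs are low, then $\neg v$ is high. Two applications of (C2) show that $y$ and the output are high.

For PURIFY, put $p=\mathsf C(\bar u,u)$ and $p'=\mathsf C(u,\bar u)$. The outputs are $p$ and $\neg p'$.

- If $u$ is high, then $\bar u$ is low, $p$ is high and $p'$ is low. Both outputs are high.
- If $u$ is low, then $\bar u$ is high, $p$ is low and $p'$ is high. Both outputs are low.
- For any input, either $\ell(u)\le\ell(\bar u)$ or $\ell(\bar u)\le\ell(u)$. By (C1), $p$ is low in the first case. In the second, $p'$ is low and $\neg p'$ is high. At least one output therefore decodes to a bit.

A gate is thus satisfied whenever $\pi$ is certified on its own gadget, regardless of the behavior of $\pi$ elsewhere. Given a self-certified rule, solving the linear equations for $\ell$ yields a solution of the Pure-Circuit instance. □

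### A.4 MARGINAL COVERAGE

We use the PCP-for-PPAD conjecture of Babichenko et al. (2016), without its requirement on the size of the reduction. It is equivalent to the following statement (Deligkas et al., 2026, Theorem 2.2): for some $\delta_0>0$, satisfying all but a $\delta_0$ fraction of the gates of a Pure-Circuit instance is PPAD-hard. Their formulation uses NAND, which becomes NOR on exchanging 0 and 1. Using this conjecture to pass from statewise to averaged guarantees follows Daskalakis et al. (2023).

*Proof of Corollary 3.* Choose a rational $\eta>0$ with $\lambda-\eta>(1-\gamma)(\varepsilon+\eta)$. Build the MDP of Appendix A.3 for parameters $(\varepsilon+\eta,\lambda-\eta)$. Its action values lie in $[-B,0]$, where $B=c/(1-\gamma)$. Set $\beta=\eta(1-\gamma)/(2B)$.

Let $\pi$ satisfy the marginal guarantee. Call a state *bad* if $\pi$ places probability greater than $\beta$ on an inadmissible depth there. The initial law is uniform, so $d^\pi(x)\ge(1-\gamma)/|\mathcal X|$. The number of bad states is therefore at most

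$$\frac{\alpha|\mathcal X|}{(1-\gamma)\beta}. \tag{13}$$

At every other state, move any inadmissible probability to the admissible depth, and call the resulting rule $\pi'$. Then $\|T^{\pi'}V^\pi-V^\pi\|\le\beta B$. Equation (12) gives $\|V^{\pi'}-V^\pi\|\le\eta/2$, so each shortfall changes by at most $\eta$. Hence $\pi'$ is certified, with parameters $(\varepsilon+\eta,\lambda-\eta)$, at every state that is not bad.

The gadgets add disjoint sets of states. Decoding $\pi'$ therefore violates at most one gate per bad state. If $\alpha=(1-\gamma)\beta/(2|\mathcal X|)$, Equation (13) shows that there are no bad states, which proves the first claim.

A circuit with $L$ gates gives $|\mathcal X|\le4nL+2\le6nL$. For the constant $\alpha=\delta_0(1-\gamma)\beta/(6n)$, at most $\delta_0L$ gates are violated. This proves the second claim. □

### A.5 EXACT LOOKAHEAD THRESHOLD

*Proof of Theorem 4(a).* The hypothesis is equivalent to $\gamma(1+2\lambda/w)<1$. Choose $\eta\in(0,w/2)$ small enough that

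$$\theta=\gamma\Big(1+\frac{2(\lambda+\eta)}{w-2\eta}\Big)<1.$$

Let $f$ be the backup of Lemma 7 for parameters $(\varepsilon-\eta,\lambda+\eta)$. The map $(FV)(x)=f(Q[V](x))$ is a $\theta$-contraction. Set $V_0=0$ and $V_{t+1}=FV_t$. Since $\|V_1\|\le R$, we have $\|V_{h+1}-V_h\|\le\theta^hR$.

At $x$, let $\pi$ use the mixture that Lemma 7 gives for $Q[V_h](x)$, breaking ties by index. This depends only on states within $h$ steps of $x$. Since $T^\pi V_h=V_{h+1}$, Equation (12) gives

$$\|V^\pi-V_h\|\le\frac{\theta^hR}{1-\gamma}.$$

Choose $h$ so that the right side is at most $\eta/2$. The shortfalls of $Q[V_h]$ and $Q^\pi$ then differ by at most $\eta$. By Lemma 6, every depth used is admissible for $Q^\pi$ with parameters $(\varepsilon,\lambda)$. □

*Proof of Theorem 4(b).* Use the MDPs of Section 5.2. Their recurrence gives $\lambda/(1-\gamma)<D_i\le D_0$ for every $i$, so the costs satisfy the stated bound.

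In the first MDP, we show by induction that every self-certified rule has $\ell(x_i)=D_i$ and $\ell(y_i)=0$. This holds at $i=0$. Given it at $i$, the gap at $x_{i+1}$ is $D_{i+1}-\gamma D_i=\lambda$. Depth 1 is forced, so $\ell(x_{i+1})=D_{i+1}$. The gap at $y_{i+1}$ is

$$\lambda+2\gamma D_i>\lambda\,\frac{1+\gamma}{1-\gamma}\ge\varepsilon,$$

where the last inequality is the hypothesis. Depth 2 is forced, so $\ell(y_{i+1})=0$.

In the second MDP, the roles of $x_i$ and $y_i$ are exchanged. Thus $x_{h+1}$ must use depth 1 in the first MDP and depth 2 in the second. The MDPs differ only at $x_0$ and $y_0$, both of which are $h+1$ steps from $x_{h+1}$. □

### A.6 A SECOND HORIZON FACTOR FOR DETERMINISTIC RULES

*Proof of Theorem 5.* Use the MDP of Section 5.3. The full-depth policy has zero loss and is optimal. All costs are at most $D$, so every rule has $0\le\ell\le D/(1-\gamma)$.

*A bound on the increments.* Since $\gamma\mu=(1-\gamma)(D-E)$, the first term of the minimum in Equation (10) gives

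$$c_i-\gamma c_{i-1}\le(1-\gamma)c_i+\gamma\mu=(1-\gamma)(D-E+c_i).$$

The second term gives $c_i-\gamma c_{i-1}\le(1-\gamma)D$. Because $\min\{D,\,D-E+c_i\}=(1-t_i)D$, we obtain

$$c_i-\gamma c_{i-1}\le(1-\gamma)(1-t_i)D=\frac{\mu}{\omega_i}. \tag{14}$$

*The gap under each choice.* Suppose $\pi$ is deterministic and self-certified. The definitions give $\gamma p_i=\omega_it_i$ and $\gamma(1-p_i)=1-\omega_i$. Therefore

$$-Q_1^\pi(z_i)=\omega_i\big(c_i+t_i\ell(z_N)\big)+(1-\omega_i)\ell(z_i),\qquad-Q_2^\pi(z_i)=\gamma\ell(z_{i-1}).$$

Put $\sigma_i=c_i+t_i\ell(z_N)-\gamma\ell(z_{i-1})$.

- If $z_i$ uses depth 1, then $\ell(z_i)=c_i+t_i\ell(z_N)\ge c_i$ and the gap is $\sigma_i$. Equation (5) requires $\sigma_i\le\varepsilon$.
- If $z_i$ uses depth 2, then $\ell(z_i)=\gamma\ell(z_{i-1})$ and the gap is $\omega_i\sigma_i$. Equation (5) requires $\omega_i\sigma_i>\lambda$.

*Propagation.* Suppose that

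$$\ell(z_{i-1})\ge c_{i-1}\qquad\text{and}\qquad t_i\ell(z_N)\le\lambda-\mu. \tag{15}$$

By Equation (14), $\omega_i\sigma_i\le\mu+\omega_i(\lambda-\mu)\le\lambda$. Hence $z_i$ uses depth 1, and $\ell(z_i)\ge c_i$.

*Case 1: $z_N$ uses depth 1.* Since $t_N=0$, we have $\ell(z_N)=c_N$. Let $i\ge1$ be the smallest index at which depth 1 is used. Then $\ell(z_{i-1})=0$. Using $c_i+t_iD\ge E$, $t_i\le\gamma$ and Equation (11),

$$\sigma_i=c_i+t_ic_N\ge E-\gamma(D-c_N)>\varepsilon.$$

This contradicts the admissibility of depth 1 at $z_i$.

*Case 2: $z_N$ uses depth 2.* We have $t_i=0$ for $i\ge j$. If any of $z_j,\dots,z_{N-1}$ used depth 1, propagation would force depth 1 at every later index, including $N$. All of $z_j,\dots,z_N$ therefore use depth 2, and Equation (11) gives

$$\ell(z_N)=\gamma^{N-j+1}\ell(z_{j-1})\le\lambda-\mu.$$

The second condition of Equation (15) now holds for every $i$. The first holds at $i=1$, because $\ell(z_0)=c_0=0$. Propagation forces depth 1 at $z_1,\dots,z_N$, which contradicts the choice at $z_N$.

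Both cases are impossible, so no deterministic stationary rule is self-certified. □
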